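# A short proof of local convergence for the augmented Lagrangian method with hyperbolic matrix penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Noll's local convergence theorem for the augmented Lagrangian method with source function $\phi(t)=(1-t)^{-1}-1$ in nonlinear semidefinite programming. The hypotheses are unchanged: $C^2$ data, strict complementarity, the no-gap second-order sufficient condition and generalized linear independence. For a good initial multiplier and a suitably small initial penalty parameter, the method converges linearly and the penalty parameter becomes constant. We treat the resolvent of the constraint as an independent unknown. This removes the singularity at penalty parameter zero, so that the classical implicit function theorem, applied at a single point, yields the contraction.

*Keywords:* Nonlinear semidefinite programming; Augmented Lagrangian; Hyperbolic penalty; Lyapunov equation; Implicit function theorem

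## 1. Introduction

We are concerned with the program

$$\text{minimize } f(x),\ x\in\mathbb R^n,\qquad\text{subject to } G(x)\preceq0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb S^m$ are of class $C^2$. Its Lagrangian is $L(x,U)=f(x)+U\bullet G(x)$.

Multiplier methods with smooth penalties for (1) go back to Ben-Tal, Mosheyev and Zibulevsky [1,2], and underlie the code PENNON of Kočvara and Stingl [3]. Noll [4] proved local convergence for the hyperbolic source function $\phi(t)=(1-t)^{-1}-1$, $t<1$. For a penalty parameter $p>0$ and $G(x)\prec pI$, this function gives the augmented Lagrangian

$$F(x,U,p)=f(x)+p\,U\bullet\big(Z_p(x)-I\big),\qquad Z_p(x)=\big(I-p^{-1}G(x)\big)^{-1}. \tag{2}$$

At all other $x$ we put $F=+\infty$. Each step of the method solves the *tangent program*

$$\min_{x\in\mathbb R^n}F(x,U,p). \tag{3}$$

> **Augmented Lagrangian algorithm** (parameters $\gamma,\tau\in(0,1)$)
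>
> 1. Start with a multiplier estimate $U_1$, a penalty $p_1>0$, and $k=1$.
> 2. Compute a local minimum $x_{k+1}$ of $F(\cdot,U_k,p_k)$.
> 3. Put $U_{k+1}=Z_{p_k}(x_{k+1})\,U_k\,Z_{p_k}(x_{k+1})$ and $\sigma_k=\|U_{k+1}-U_k\|$.
> 4. Put $p_{k+1}=p_k$ if $\sigma_k\le\tau\sigma_{k-1}$, and $p_{k+1}=\gamma p_k$ otherwise.
> 5. Replace $k$ by $k+1$ and return to step 2.

For $k=1$ there is no earlier value $\sigma_0$, and we allow either outcome in step 4. One normally takes $U_1\succeq0$, a property which step 3 preserves. Our proof covers indefinite $U_1$ as well.

The difficulty is that $p$ must be small, while $Z_p(x)$ is singular at $p=0$. In [4] this is handled by estimates on wedge-shaped neighborhoods, perturbation bounds for eigenvectors, and an implicit function theorem along compact sets, in twelve lemmas altogether. We avoid these by writing the stationarity condition of (3) as the system

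$$L_x(x,ZUZ)=0,\qquad G(x)Z+ZG(x)=2p\,(Z-I) \tag{4}$$

in the unknowns $(x,Z)\in\mathbb R^n\times\mathbb S^m$. This system is polynomial in $(Z,U,p)$, so $p=0$ is an ordinary value of the parameter. One block computation at $p=0$ shows both that (4) is regular and that the new multiplier $ZUZ$ has derivative zero with respect to the old multiplier $U$. The contraction for small $p>0$ then follows by continuity.

Sections 2 and 3 fix the optimality conditions and the derivatives of $F$. The theorem is stated in section 4 and proved in sections 5–7. The proof in [4], like ours, concerns the hyperbolic source function. Section 8 shows that the theorem does not extend to all the source functions admitted in the introduction of [4].

The closest work besides [4] is Stingl's thesis [5], which analyzes the method behind PENNON. Li and Zhang [6] treat a related nonlinear Lagrangian under hypotheses of the same kind, using an extended implicit function theorem and derivatives of Löwner operators; see also [7]. The full texts of [5–7] were not available to us, so our detailed comparison is with [4]. The quadratic augmented Lagrangian, which is a different method, is analyzed without strict complementarity in [8,9].

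Several of our ingredients are classical. Applying an implicit function theorem at the limiting value of the penalty parameter is the approach of Bertsekas [10] and Polyak [11] for scalar constraints. The symmetrized product in (4), and the regularity argument in Lemma 2, are modeled on Alizadeh, Haeberly and Overton [12]. Lemma 1 is a variant of the Finsler–Debreu lemma [13]. In [14] the updated multiplier serves as an additional unknown for numerical purposes, but the resulting system still contains the resolvent. We have not seen system (4), or its use at $p=0$, elsewhere.

*Notation.* $\mathbb S^m$ denotes the symmetric $m\times m$ matrices, with $X\bullet Y=\operatorname{Tr}(XY)$ and the associated norm. The adjoint of $G'(x)$ is $G'(x)^\star$, so that $L_x(x,U)=f'(x)+G'(x)^\star U$.

## 2. Optimality conditions and constraint qualification

Let $\bar x$ be a local minimum of (1) with Lagrange multiplier $\bar U$, and put $\bar G=G(\bar x)$. Thus

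$$L_x(\bar x,\bar U)=0,\qquad \bar G\preceq0,\qquad\bar U\succeq0,\qquad\bar G\bullet\bar U=0. \tag{5}$$

A fixed orthogonal change of basis does not affect the algorithm, so we may assume

$$\bar G=\operatorname{diag}(\bar G_{11},0),\qquad\bar U=\operatorname{diag}(0,\bar U_{22}),\qquad\bar G_{11}\prec0 .$$

All matrices in $\mathbb S^m$ are partitioned in this way, and empty blocks are allowed. *Strict complementarity* means $\bar U_{22}\succ0$.

For $h\in\mathbb R^n$ we always write $H=G'(\bar x)h$. The critical cone is given by $H_{22}\preceq0$ and $\bar U_{22}\bullet H_{22}=0$, which under strict complementarity means $H_{22}=0$. The *no-gap second-order sufficient condition* [15,16] adds the curvature term $-2\bar U\bullet H\bar G^\dagger H$ to the Hessian of $L$, where $\bar G^\dagger$ is the pseudo-inverse. It therefore reads

$$Q_0(h):=h^\top L_{xx}(\bar x,\bar U)h-2\,\bar U_{22}\bullet H_{12}^\top\bar G_{11}^{-1}H_{12}>0\qquad\text{if } h\ne0,\ H_{22}=0. \tag{6}$$

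The *generalized linear independence constraint qualification* requires, for symmetric $W$, that

$$G'(\bar x)^\star\operatorname{diag}(0,W)=0\quad\Longrightarrow\quad W=0. \tag{7}$$

## 3. Derivatives of the augmented Lagrangian

Let $p>0$ and $G(x)\prec pI$, and abbreviate $Z=Z_p(x)$. The derivative of $Z_p$ at $x$ in direction $h$ is $p^{-1}Z[G'(x)h]Z$. Differentiating (2) twice gives

$$F_x(x,U,p)=L_x(x,ZUZ), \tag{8}$$

$$h^\top F_{xx}(x,U,p)h=h^\top L_{xx}(x,ZUZ)h+2p^{-1}(ZUZ)\bullet\big([G'(x)h]\,Z\,[G'(x)h]\big). \tag{9}$$

At $\bar x$ we have

$$Z_p(\bar x)=\operatorname{diag}\big(p(pI-\bar G_{11})^{-1},\,I\big),\qquad Z_p(\bar x)\,\bar U\,Z_p(\bar x)=\bar U. \tag{10}$$

In particular, $Z_p(\bar x)\to\bar Z:=\operatorname{diag}(0,I)$ as $p\downarrow0$.

## 4. Main theorem

The hypotheses are those of [4]:

- $(H_1)$ strict complementarity, $\bar U_{22}\succ0$;
- $(H_2)$ the no-gap second-order condition (6);
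- $(H_3)$ the constraint qualification (7).

**THEOREM.** *Suppose $(H_1)$–$(H_3)$ hold at the local minimum $\bar x$ of* (1) *with multiplier $\bar U$. Let $F$ be given by* (2), *and put $q=\tau/3$. There are neighborhoods $\mathcal U$ of $\bar x$ and $N$ of $\bar U$, and a number $\overline p>0$, such that the following holds for all $U_1\in N$ and $\gamma\overline p<p_1\le\overline p$.*

1. *At every step, $F(\cdot,U_k,p_k)$ has exactly one critical point in $\mathcal U$, and this point minimizes it over $\mathcal U$. With this point as $x_{k+1}$, the algorithm is well defined and all $U_k$ lie in $N$.*
2. *$U_k\to\bar U$ Q-linearly and $x_k\to\bar x$ R-linearly. More precisely, for $k\geq1$,*
$$\|U_{k+1}-\bar U\|\le q\|U_k-\bar U\|,\qquad\|x_{k+1}-\bar x\|\le q^k\|U_1-\bar U\|.$$
3. *The penalty parameter is eventually constant. In fact, $p_k=p_2$ for all $k\ge2$.*

This is the main theorem of [4], with an explicit ratio in statement 2 and an explicit index in statement 3. We assume $(H_1)$–$(H_3)$ throughout sections 5–7.

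## 5. Preparations

We need the Hessian of $F$ only at $(\bar x,\bar U)$.

**LEMMA 1.** *$F_{xx}(\bar x,\bar U,p)\succ0$ for all sufficiently small $p>0$.*

*Proof.* By (9) and (10), the quadratic form of this Hessian is

$$Q_p(h)=h^\top L_{xx}(\bar x,\bar U)h+2\,\bar U_{22}\bullet H_{12}^\top(pI-\bar G_{11})^{-1}H_{12}+2p^{-1}\,\bar U_{22}\bullet H_{22}^2 .$$

Fix $h\ne0$ and let $p$ decrease to $0$. Then $Q_p(h)$ does not decrease. If $H_{22}\ne0$, it tends to $+\infty$ by $(H_1)$. If $H_{22}=0$, it tends to $Q_0(h)$, which is positive by $(H_2)$. Hence the open sets $\{h:Q_p(h)>0\}$ grow as $p\downarrow0$ and cover the unit sphere. By compactness, one of them contains the sphere. ■

We turn to system (4). If $A$ is a positive or negative definite matrix, then

$$Y\mapsto AY+YA\quad\text{is injective}, \tag{11}$$

because in an eigenbasis of $A$ this map multiplies $Y_{ij}$ by $\lambda_i(A)+\lambda_j(A)\neq0$. The second equation of (4) has the form $AZ+ZA=2pI$ with $A=pI-G(x)$. When $A\succ0$, its only solution is therefore $Z=pA^{-1}$. Together with (8), this shows that for $p>0$ and $G(x)\prec pI$,

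$$(x,Z)\text{ solves (4)}\quad\Longleftrightarrow\quad Z=Z_p(x)\ \text{ and }\ F_x(x,U,p)=0. \tag{12}$$

System (4) is defined and of class $C^1$ for all real $p$. By (5), it is satisfied at $(x,Z,U,p)=(\bar x,\bar Z,\bar U,0)$. We linearize it there, keeping $p=0$ and giving $(x,Z,U)$ the increments $(h,Y,D)\in\mathbb R^n\times\mathbb S^m\times\mathbb S^m$. Since $\bar Z\bar U=\bar U\bar Z=\bar U$, the increment of $ZUZ$ is

$$E=Y\bar U+\bar UY+\bar ZD\bar Z,$$

and the linearized equations are

$$L_{xx}(\bar x,\bar U)h+G'(\bar x)^\star E=0,\qquad H\bar Z+\bar ZH+\bar GY+Y\bar G=0. \tag{13}$$

**LEMMA 2.** *Every solution $(h,Y,D)$ of* (13) *has $h=0$ and $E=0$. If moreover $D=0$, then $Y=0$.*

*Proof.* The three blocks of the second equation give

$$\bar G_{11}Y_{11}+Y_{11}\bar G_{11}=0,\qquad Y_{12}=-\bar G_{11}^{-1}H_{12},\qquad H_{22}=0 .$$

The blocks of $E$ are

$$E_{11}=0,\qquad E_{12}=Y_{12}\bar U_{22},\qquad E_{22}=Y_{22}\bar U_{22}+\bar U_{22}Y_{22}+D_{22}.$$

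Multiplying the first equation of (13) by $h^\top$, we obtain

$$0=h^\top L_{xx}(\bar x,\bar U)h+H\bullet E=h^\top L_{xx}(\bar x,\bar U)h+2\operatorname{Tr}(H_{12}^\top Y_{12}\bar U_{22})=Q_0(h).$$

As $H_{22}=0$, hypothesis $(H_2)$ gives $h=0$. Hence $Y_{12}=0$ and $E=\operatorname{diag}(0,E_{22})$. The first equation now reads $G'(\bar x)^\star E=0$, so $E=0$ by $(H_3)$.

Finally, (11) gives $Y_{11}=0$. If $D=0$, then $E_{22}=0$ together with (11) and $(H_1)$ gives $Y_{22}=0$. ■

## 6. Application of the implicit function theorem

**LEMMA 3.** *There is $\epsilon>0$ such that, whenever $\|U-\bar U\|<\epsilon$ and $0<p<\epsilon$, system* (4) *has a solution $(x^+,Z^+)$ for which $U^+=Z^+UZ^+$ and $x^+$ satisfy*

$$\|x^+-\bar x\|\le q\|U-\bar U\|,\qquad\|U^+-\bar U\|\le q\|U-\bar U\|. \tag{14}$$

*Proof.* By the case $D=0$ of Lemma 2, the Jacobian of (4) with respect to $(x,Z)$ at $(\bar x,\bar Z,\bar U,0)$ is injective. It maps $\mathbb R^n\times\mathbb S^m$ to itself, so it is invertible. The implicit function theorem gives a neighborhood $\mathcal V$ of $(\bar x,\bar Z)$, a number $\epsilon>0$, and $C^1$ functions $x^+(U,p)$, $Z^+(U,p)$ on

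$$B_\epsilon=\{(U,p):\|U-\bar U\|<\epsilon,\ |p|<\epsilon\}$$

such that $(x^+,Z^+)$ is the only solution of (4) in $\mathcal V$. Put $U^+(U,p)=Z^+UZ^+$.

Differentiating (4) with respect to $U$ at $(\bar U,0)$ in any direction $D$ produces a solution of (13), with $h=x_U^+D$, $Y=Z_U^+D$ and $E=U_U^+D$. By Lemma 2,

$$x_U^+(\bar U,0)=0,\qquad U_U^+(\bar U,0)=0 .$$

These derivatives are continuous. After decreasing $\epsilon$, both have operator norm at most $q$ on $B_\epsilon$.

Since $Z_p(\bar x)\to\bar Z$, we may also assume $(\bar x,Z_p(\bar x))\in\mathcal V$ for $0<p<\epsilon$. By (5), (8), (10) and (12), this pair solves (4) for $U=\bar U$. Uniqueness and (10) give $x^+(\bar U,p)=\bar x$ and $U^+(\bar U,p)=\bar U$. The mean value inequality on the segment from $\bar U$ to $U$ now yields (14). ■

It remains to identify this solution with a step of the algorithm.

**LEMMA 4.** *There are $\overline p>0$ and open balls $\mathcal U$ and $N$, centered at $\bar x$ and $\bar U$, with the following property. For $U\in N$ and $p\in\mathcal I:=[\gamma^2\overline p,\overline p]$, the point $x^+$ of Lemma 3 is the only critical point of $F(\cdot,U,p)$ in $\mathcal U$, and minimizes it there. Moreover, $U^+=Z_p(x^+)UZ_p(x^+)$ and $U^+\in N$.*

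*Proof.* Choose $\overline p<\epsilon$ so that Lemma 1 applies on $(0,\overline p]$. The conditions

$$G(x)\prec pI,\qquad F_{xx}(x,U,p)\succ0$$

define an open set containing the compact set $\{\bar x\}\times\{\bar U\}\times\mathcal I$. They therefore hold on $\mathcal U\times N\times\mathcal I$ for open balls $\mathcal U$, $N$ of a common radius less than $\epsilon$.

Let $(U,p)\in N\times\mathcal I$. Since $q<1$, (14) gives $x^+\in\mathcal U$ and $U^+\in N$. Hence $G(x^+)\prec pI$, and (12) shows that $Z^+=Z_p(x^+)$ and that $x^+$ is critical. As $F(\cdot,U,p)$ is strictly convex on $\mathcal U$, the point $x^+$ is its minimum and its only critical point there. ■

*Remark.* The ratio of order $p$ in [4, Lemma 13], which the theorem does not need, also follows. The coefficients of the linearization of (4) at $(\bar x,Z_p(\bar x),\bar U,p)$ are rational in $p$, without pole at $0$, and the $(x,Z)$-part is invertible at $p=0$. For small $p\ge0$, the derivatives $x_U^+(\bar U,p)$ and $U_U^+(\bar U,p)$ are thus rational functions of $p$ which vanish at $0$. Their norms are therefore less than $Kp$ on some interval $(0,p^*]$. By continuity, for $p$ in any compact subinterval, (14) holds with $Kp$ in place of $q$ on a ball around $\bar U$. The ball may depend on the subinterval, but $K$ does not.

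## 7. Progress measure

*Proof of the Theorem.* Take $\overline p$, $\mathcal U$, $N$ and $\mathcal I$ from Lemma 4, and write $e_k=\|U_k-\bar U\|$. Whenever $(U_k,p_k)\in N\times\mathcal I$, Lemmas 3 and 4 show that $x_{k+1}$ is well defined as in statement 1, and that

$$U_{k+1}\in N,\qquad e_{k+1}\le qe_k,\qquad\|x_{k+1}-\bar x\|\le qe_k. \tag{15}$$

We show by induction that $(U_k,p_k)\in N\times\mathcal I$ for all $k$. This holds for $k=1$ by assumption. It holds for $k=2$ by (15) and because $p_2\in\{p_1,\gamma p_1\}\subset\mathcal I$.

Suppose it holds up to some $k\ge2$. By (15) and the triangle inequality,

$$\sigma_{k-1}\ge e_{k-1}-e_k\ge(1-q)e_{k-1},\qquad\sigma_k\le e_k+e_{k+1}\le q(1+q)e_{k-1}.$$

Since $q=\tau/3<1/3$, we have $1+q\le2(1-q)$, and so $\sigma_k\le2q\,\sigma_{k-1}\le\tau\sigma_{k-1}$. Step 4 therefore sets $p_{k+1}=p_k\in\mathcal I$, while $U_{k+1}\in N$ by (15).

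This completes the induction and proves statements 1 and 3. Statement 2 follows from (15). ■

## 8. Example

The introduction of [4] defines the method for any strictly convex, increasing $C^2$ source function with $\phi(0)=0$ and $\phi'(0)=1$, for which $t\phi'(t)$ and $t^2\phi''(t)$ stay bounded as $t\to-\infty$. For $m=1$ the augmented Lagrangian is then $f(x)+Up\,\phi(G(x)/p)$. The analysis in [4] specializes to the hyperbolic function from its section 5 on, and some restriction of this kind is necessary.

Indeed, $\phi(t)=\int_0^te^{s^3}\,ds$ has all the listed properties. Consider the program

$$\text{minimize } -x-x^2\qquad\text{subject to } x\le0 .$$

Its local minimum $\bar x=0$ has the multiplier $\bar U=1$. Hypotheses $(H_1)$–$(H_3)$ hold, the critical cone being $\{0\}$. Since $\phi(t)=t+O(t^4)$, for every $p>0$ we have

$$F(x,\bar U,p)=-x^2+O(x^4)\qquad(x\to0).$$

Thus $\bar x$ is a critical point and a strict local maximum of $F(\cdot,\bar U,p)$. For this source function, statement 1 fails already when $U_1=\bar U$.
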